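\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vect}[1]{{\boldsymbol #1}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\VT}{\mathrm{VT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\bar{\mathcal{D}}}

\begin{document}
\title{Ranking the Varshamov-Tenengolts Codes\\ by Their Distance Enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Varshamov-Tenengolts (VT) codes of length $n$ all correct one deletion, but they differ under substitution errors.
For every $n$, this paper determines their lexicographic order by average Hamming distance enumerator.
The largest code $\VT_0(n)$ always comes last.
When $4$ divides $n+1$, the code that comes first depends on the parity of the number of distinct odd primes dividing $n+1$.
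Two VT codes of length $n$ have the same enumerator only if they are equivalent.
We also derive the exact maximum likelihood decoding error probability on the binary symmetric channel, and show that it respects this order at every crossover probability below $1/2$.
Finally, if $n\ge127$ or $n+1$ is a power of two, then $\VT_0(n)$ has the largest undetected error probability at every such crossover probability.
\end{abstract}

\section{Introduction}
The Varshamov-Tenengolts (VT) codes $\VT_a(n)$ correct one asymmetric error \cite{VT} or one insertion or deletion \cite{Lev}, whichever residue $a$ is chosen.
The usual choice is $a=0$, because it maximizes the cardinality \cite{Var}, while $a=1$ minimizes it \cite{Gin}.
Explicit formulas are known for the cardinalities and weight enumerators of all these codes \cite{SY,Slo,BM}.

Less is known about the distances between codewords.
Baldi, Chiaraluce, and Kl{\o}ve \cite{BCK} studied the undetected error probability on the Z-channel by enumeration, lower bounds, and heuristics.
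Nozaki \cite{Noz} expressed the Hamming distance enumerator as a character sum and gave a polynomial-time algorithm for it.
The table for $n=15$ in \cite{Noz} shows that $a=4$ gives fewer pairs at distance two than $a=0$, so $\VT_0(n)$ is not always the best choice.
The same table has two identical columns.

These observations raise a question: how do the VT codes of an arbitrary length rank under substitution errors, and when do two of them tie?
To our knowledge, it has not been studied beyond that example.
This paper proves the following.
\begin{itemize}
\item For every $n$, we give the complete lexicographic order of the average distance enumerators.
A larger code is always worse, and only equivalent codes tie.
In particular, $\VT_0(n)$ is the worst code at every length.
\item Every VT code has covering radius at most two.
This yields its exact maximum likelihood (ML) decoding error probability on the binary symmetric channel (BSC).
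The error curves of two VT codes of the same length never cross for $0<p<1/2$.
\item If $n\ge127$ or $n+1$ is a power of two, then $\VT_0(n)$ is also the worst for error detection, for all $0<p\le1/2$.
\end{itemize}

Section \ref{sec:def} fixes the notation and recalls the identity of \cite{Noz}.
Section \ref{sec:rank} ranks the distance enumerators.
Section \ref{sec:err} treats the two error probabilities and gives numerical examples.
Section \ref{sec:conc} lists what remains open.

\section{Definitions and Notations}\label{sec:def}
This section introduces the codes and the criteria by which we compare them.

\subsection{Notations}
Throughout, $n\ge1$ and
\[
m:=n+1=2^ru\quad(u\text{ odd}),\qquad \iota:=\gcd(m,2),\qquad \zeta:=\exp(2\pi\mathrm{i}/m).
\]
We identify the coordinates with the nonzero elements of $\Z_m$.
The equation $2g=0$ has $\iota$ solutions in $\Z_m$.
Write $\1\{\cdot\}$ for the indicator function, $\varphi$ and $\mu$ for the Euler and M\"obius functions, and $\nu(k)$ for the number of distinct primes dividing $k$.

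For $q\mid m$, the Ramanujan sum $c_q(a)$ is the sum of $\zeta^{-aj}$ over the elements $j\in\Z_m$ of order $q$.
It is multiplicative in $q$ and satisfies \cite[Ch.~8]{Apo}
\begin{equation}\label{eq:ram}
c_q(a)=\sum_{d\mid\gcd(a,q)}d\,\mu(q/d)=\varphi(q)\frac{\mu(q')}{\varphi(q')},\qquad q':=\frac{q}{\gcd(a,q)}.
\end{equation}

\subsection{VT Codes}
For $a\in\Z_m$, the VT code is
\[
\VT_a(n):=\Bigl\{\vect{x}\in\{0,1\}^n \Bigm| \sum_{i=1}^n ix_i\equiv a \pmod m\Bigr\}.
\]
Two codes are \emph{equivalent} if a coordinate permutation followed by a translation maps one onto the other.
Put $k_a:=u/\gcd(a,u)$, and let $v_a$ be the exponent of $2$ in $\gcd(a,m/\iota)$.
Then $\gcd(2a,m)=\iota2^{v_a}u/k_a$.

\subsection{Distance Enumerator and Error Probabilities}
Let $D_i(a)$ be the number of ordered pairs of words of $\VT_a(n)$ at Hamming distance $i$.
The distance enumerator and the average distance enumerator are
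\[
\D_a(z):=\sum_{i=0}^nD_i(a)z^i,\qquad \Db_a(z):=\D_a(z)/D_0(a).
\]

Suppose a uniformly chosen codeword is sent over the BSC with crossover probability $p$, and set $z=p/(1-p)$.
Denote the block error probability of ML decoding by $P_{\mathrm{ML}}(a,p)$.
The undetected error probability, i.e., the probability of receiving a different codeword, is
\begin{equation}\label{eq:pue}
P_{\mathrm{ue}}(a,p)=(1-p)^n\bigl(\Db_a(z)-1\bigr).
\end{equation}

\begin{definition}
We write $a\prec b$, and call $\VT_a(n)$ \emph{better} than $\VT_b(n)$, if the polynomial $\Db_b-\Db_a$ is nonzero and its lowest-order nonzero coefficient is positive.
\end{definition}

For $j,k\in\Z_m$, let
\[
B_{j,k}(z):=\prod_{g\in\Z_m}\bigl(1+\zeta^{g(j+k)}+z\zeta^{gj}+z\zeta^{gk}\bigr).
\]
\begin{lemma}[{\cite[Sec.~IV-A]{Noz}}]\label{lem:noz}
We have $2m^2(1+z)\D_a(z)=\sum_{j,k\in\Z_m}\zeta^{-a(j+k)}B_{j,k}(z)$.
Moreover, $B_{tj,tk}=B_{j,k}$ for every unit $t$ of $\Z_m$.
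\end{lemma}

Hence $\sum_{j+k=h}B_{j,k}(z)$ depends only on the order $q$ of $h\in\Z_m$.
Denoting this sum by $F_q(z)$, we get
\begin{equation}\label{eq:F}
2m^2(1+z)\D_a(z)=\sum_{q\mid m}c_q(a)F_q(z).
\end{equation}

\section{Ranking of the Distance Enumerators}\label{sec:rank}

\subsection{Main Result and Corollary}
The next theorem compares any two VT codes of the same length.

\begin{theorem}\label{the:rank}
Let $n\ge1$ and $a,b\in\Z_m$.
\begin{enumerate}
\item Suppose $k_a\ne k_b$.
Let $d$ be the smallest divisor of $u$ that divides exactly one of $a$ and $b$, and name them so that $d\mid b$.
Then
\[
D_0(a)<D_0(b),\qquad \frac{D_2(a)}{D_0(a)}<\frac{D_2(b)}{D_0(b)},\qquad a\prec b.
\]
\item Suppose $k_a=k_b$ and $v_a\ne v_b$, so that $r\ge2$.
Then $D_0(a)=D_0(b)$, and the better code is the one whose value of $v$ appears earlier in the list
\[
\begin{cases}
r-2,\ r-3,\ \dots,\ 0,\ r-1, & (\nu(k_a)\text{ even}),\\
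r-1,\ 0,\ 1,\ \dots,\ r-2, & (\nu(k_a)\text{ odd}).
\end{cases}
\]
\item If $k_a=k_b$ and $v_a=v_b$, then $\VT_a(n)$ and $\VT_b(n)$ are equivalent.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:best}
The following are equivalent: (i) $\D_a=\D_b$; (ii) $\VT_a(n)$ and $\VT_b(n)$ are equivalent codes; (iii) $\gcd(2a,m)=\gcd(2b,m)$.
Up to equivalence, the unique worst code under $\prec$ is $\VT_0(n)$, and the unique best code is $\VT_{a^*}(n)$, where
\[
a^*:=\begin{cases}
1, & (r\le1),\\
2^{r-2}, & (r\ge2,\ \nu(u)\text{ even}),\\
2^{r-1}, & (r\ge2,\ \nu(u)\text{ odd}).
\end{cases}
\]
\end{corollary}

\subsection{Proofs}
We use three lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:F}
Let $q\mid m$.
\begin{enumerate}
\item $F_q(0)=F_q'(0)=m2^{m/q}\,\1\{q\text{ odd}\}$.
\item $B_{j,k}(z)\ge0$ for all $j,k$ and $0\le z\le1$.
\item Let $q$ be even. If $m/q$ is odd, then $F_q=0$.
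If $m/q$ is even, then the lowest-order term of $F_q$ is a positive multiple of $z^{m/q}$.
\end{enumerate}
\end{lemma}

Setting $z=0$ in \eqref{eq:F} recovers the known cardinality \cite[Thm.~2.2]{Slo}:
\begin{equation}\label{eq:D0}
2mD_0(a)=\sum_{q\mid u}c_q(a)2^{m/q}.
\end{equation}

\begin{lemma}\label{lem:D2}
We have $D_1(a)=0$, $D_2(a)\le\frac{m-\iota}{2}D_0(a)$, and
\begin{equation}\label{eq:D2}
8D_2(a)+2\iota D_0(a)=\sum_{q\mid u}c_q(a)\,q\,2^{m/q}+\1\{4\mid m\}\,2m\,c_{m/2}(a).
\end{equation}
\end{lemma}

Put $X:=2^{2^r}$. For odd $k$, define
\[
L(k):=\frac1k\sum_{l\mid k}\mu(k/l)X^l,\qquad K(k):=\frac1k\sum_{l\mid k}\mu(k/l)\frac{X^l}{l}.
\]
In particular, $L(1)=K(1)=X$.
The number $L(k)$ counts primitive necklaces, whose connection with the cardinalities of VT codes is classical \cite{Slo}.

\begin{lemma}\label{lem:KL}
For odd $k\ge3$, we have
\[
0<L(k)\le X^k/k,\qquad L(k+2)\ge2L(k),\qquad K(k+2)\ge\tfrac52K(k)>0.
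\]
Moreover, $K(k)\ge\frac{11}{16}X^k/k^2$ unless $(X,k)=(2,3)$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{the:rank}, Part 1}
We compare the two codes at the first divisor where they differ, as is done for $D_0(a)\ge D_0(1)$ in \cite{Slo}.
Let $I_a$ be the set of divisors $l$ of $u$ with $(u/l)\mid a$, or equivalently $k_a\mid l$.
Substituting the first formula of \eqref{eq:ram} into \eqref{eq:D0} and \eqref{eq:D2} gives
\[
2mD_0(a)=u\sum_{l\in I_a}L(l),\qquad
8D_2(a)+2\iota D_0(a)=u^2\Bigl(\gamma_a+\sum_{l\in I_a}K(l)\Bigr),
\]
where $\gamma_a:=\1\{4\mid m\}\,2m\,c_{m/2}(a)/u^2$.

Put $k:=u/d$.
This is the largest element of the symmetric difference of $I_a$ and $I_b$, and it lies in $I_b$.
Since $d\nmid a$, we have $k_a\ge3$.
The elements of $I_a\setminus I_b$ are odd multiples of $k_a$, so they lie in $[3,k-2]$ and are at least $6$ apart.
Lemma \ref{lem:KL} gives
\begin{equation}\label{eq:tail}
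\sum_{l\in I_a\setminus I_b}L(l)<L(k),\qquad
\sum_{l\in I_a\setminus I_b}K(l)\le\frac{2/5}{1-(2/5)^3}K(k)<0.43K(k).
\end{equation}
The first inequality proves $D_0(a)<D_0(b)$.

Next, define
\[
\rho_a:=\frac{\gamma_a+\sum_{l\in I_a}K(l)}{\sum_{l\in I_a}L(l)}=\frac{4D_2(a)/D_0(a)+\iota}{um}>0,
\qquad w(l):=K(l)-\rho_aL(l).
\]
Since $D_1=0$, it remains to prove $\rho_a<\rho_b$, i.e.,
\[
\Delta:=(\rho_b-\rho_a)\sum_{l\in I_b}L(l)
=\sum_{l\in I_b\setminus I_a}w(l)-\sum_{l\in I_a\setminus I_b}w(l)+\gamma_b-\gamma_a>0.
\]

We first bound $\rho_a$ and $\gamma_b-\gamma_a$.
Lemma \ref{lem:D2} gives $u\rho_a<2$, so $w(1)=X(1-\rho_a)>0$.
Let $m\ge12$.
On $[3,m]$ the function $q2^{m/q}$ first decreases and then increases, and $2m\le3\cdot2^{m/3}$.
Hence it is at most $3\cdot2^{m/3}$.
From $|c_q(a)|\le\varphi(q)$ and $\sum_{q\mid m}\varphi(q)=m$, we get
\begin{equation}\label{eq:rho}
u\rho_a-1=\frac{\sum_{q\mid u}c_q(a)(q-1)2^{m/q}+\1\{4\mid m\}2m\,c_{m/2}(a)}{\sum_{q\mid u}c_q(a)2^{m/q}}
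\le\frac{3m}{2^{2m/3}-m}.
\end{equation}
The right side is below $0.15$ for $m\ge12$, and below $0.05$ for $m\ge15$.
If $4\mid m$, multiplicativity gives $|\gamma_a|\le2^{2r-1}|c_u(a)|/u\le X|c_u(a)|/(2u)$, and likewise for $b$.
As $k_a\ge3$, \eqref{eq:ram} gives $|c_u(a)|\le\varphi(u)/2$. Thus
\begin{equation}\label{eq:gam}
|\gamma_b-\gamma_a|\le\tfrac34X(1-1/u)\,\1\{4\mid m\}.
\end{equation}

If $k\ge3$, then $u=dk$ is composite. So the following three cases are exhaustive.

\emph{Case $k=1$.}
Here $\Delta=X(1-\rho_a)+\gamma_b-\gamma_a$, which is positive if $4\nmid m$.
If $4\mid m$, then $m\ge12$ and $1-\rho_a>1-1.15/u>\frac34(1-1/u)$.
Hence $\Delta>0$ by \eqref{eq:gam}.

\emph{Case $k\ge3$, $m=9$.}
Here $I_a=\{9\}$ and $\rho_a=61/567$.
Both $w(1)$ and $w(3)=4/567$ are positive, so $\Delta>0$.

\emph{Case $k\ge3$, $m\ge15$.}
Let $l\in I_b\setminus I_a$ with $l\ge3$. Then $u\ge3l$.
If $(X,l)\ne(2,3)$, then \eqref{eq:rho} and Lemma \ref{lem:KL} give $\rho_aL(l)\le0.35X^l/l^2<0.51K(l)$, so $w(l)>0.49K(l)$.
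If $(X,l)=(2,3)$, then $u=m\ge15$ and $w(3)\ge2/9-0.14>0$.
Thus $w$ is positive on $I_b\setminus I_a$.
When $(X,k)=(2,3)$, there are no other terms in $\Delta$.
Otherwise \eqref{eq:tail} gives $\Delta>0.06K(k)-|\gamma_b-\gamma_a|$.
This is positive by \eqref{eq:gam}, because $4\mid m$ implies $X\ge16$ and $K(k)\ge K(3)=X(X^2-3)/9>28X$.

\subsubsection{Proof of Theorem \ref{the:rank}, Part 2}
Assume $v_a<v_b$.
For $q\mid u$ we have $c_q(a)=c_q(b)$, so $D_0(a)=D_0(b)$.
By \eqref{eq:F} and Lemma \ref{lem:F},
\[
2m^2(1+z)(\D_b-\D_a)=\sum_{i=1}^{r-1}\sum_{q\mid u}\bigl(c_{2^i}(b)-c_{2^i}(a)\bigr)c_q(a)F_{2^iq}.
\]
Each $F_{2^iq}$ here begins with a positive multiple of $z^{m/(2^iq)}$.
The sign of the lowest-order term is therefore decided by the largest $i$ and the largest $q$ whose factors are nonzero.

For $1\le i\le r-1$, the sum $c_{2^i}(a)$ equals $2^{i-1}$ if $i\le v_a$, equals $-2^{i-1}$ if $i=v_a+1$, and vanishes otherwise.
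So the largest $i$ is $\min\{v_b+1,r-1\}$.
Its factor is positive if $v_b=r-1$, and negative if $v_b\le r-2$.
By \eqref{eq:ram}, the largest $q$ is $\gcd(a,u)$ times the product of the primes dividing $k_a$, and its factor has sign $(-1)^{\nu(k_a)}$.
Multiplying the two signs gives the stated lists.

\subsubsection{Proof of Theorem \ref{the:rank}, Part 3}
For a unit $t$, the coordinate permutation $i\mapsto ti$ maps $\VT_a(n)$ onto $\VT_{ta}(n)$.
This settles the case $\gcd(a,m)=\gcd(b,m)$.
Otherwise $m$ is even and, after exchanging $a$ and $b$ if needed, $2^r\mid a$ while $b$ is an odd multiple of $2^{r-1}$.
Complementing all bits maps $\VT_a(n)$ onto $\VT_{m/2-a}(n)$, and $\gcd(m/2-a,m)=\gcd(b,m)$.

\subsubsection{Proof of Corollary \ref{cor:best}}
Condition (iii) says $(k_a,v_a)=(k_b,v_b)$.
Part 3 gives (iii)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(i) is clear, and Parts 1 and 2 give (i)$\Rightarrow$(iii).
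By Part 1, the best code has $k_a=u$ and the worst has $k_a=1$.
Part 2 then determines $v_a$ for each.

\section{Error Probabilities of VT Codes}\label{sec:err}
The order $\prec$ only describes the enumerators near $z=0$.
This section turns to arbitrary crossover probabilities.

\subsection{Maximum Likelihood Decoding}

\begin{theorem}\label{the:ML}
Every VT code has Hamming covering radius at most $2$.
For $0<p<1/2$ and $z=p/(1-p)$,
\begin{equation}\label{eq:ML}
P_{\mathrm{ML}}(a,p)=1-(1-p)^n\Bigl[(1-z)(1+mz)-\frac{D_2(a)}{D_0(a)}z(1-z)+\frac{2^n}{D_0(a)}z^2\Bigr].
\end{equation}
If $a\prec b$, then $P_{\mathrm{ML}}(a,p)\le P_{\mathrm{ML}}(b,p)$ for all such $p$.
The inequality is strict if the cardinalities differ or if $b=0$.
\end{theorem}

With \eqref{eq:D0} and \eqref{eq:D2}, this is a closed formula for the error probability.
It shows that $a^*$ is optimal for all $p<1/2$ at once.

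\begin{IEEEproof}
Let $\vect{y}\notin\VT_a(n)$, and put $s:=a-\sum_i iy_i\ne0$ in $\Z_m$.
Flipping coordinate $i$ adds $(1-2y_i)i$ to the checksum.
Let $A\subseteq\Z_m$ consist of these increments together with $0$.
Since $A\cup(-A)=\Z_m$,
\[
|A\cap(s-A)|\ge2|A|-m=|A\cap(-A)|\ge\iota .
\]
If some $g\in A\cap(s-A)$ has $g\ne s-g$, then at most two flips add $s$.
Otherwise every $g\in A\cap(s-A)$ solves $2g=s$, an equation with at most $\iota$ solutions.
Then equality holds above, and $A\cap(-A)$ consists of the solutions of $2g=0$.
Take $g\in A\cap(s-A)$.
Since $2g\ne0$, we have $-g\notin A$.
So the two coordinates $g$ and $-g$ both have increment $g$, and flipping both adds $s$.
This proves the bound on the covering radius.

A single flip takes $\vect{y}$ into the code only at coordinate $s$ or $-s$.
Thus $\vect{y}$ is adjacent to at most two codewords.
Each unordered pair of codewords at distance $2$ has two common neighbors, so exactly $D_2$ words are adjacent to two codewords.
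The numbers of words at distance $0$, $1$, $2$ from the code are therefore
\[
N_0=D_0,\qquad N_1=nD_0-D_2,\qquad N_2=2^n-mD_0+D_2 .
\]
However ties are broken, ML decoding succeeds with probability $(1-p)^n(N_0+N_1z+N_2z^2)/D_0$.
This gives \eqref{eq:ML}.

The right side of \eqref{eq:ML} is strictly increasing in each of $D_2/D_0$ and $D_0$.
If $a\prec b$, neither quantity decreases from $a$ to $b$, by Theorem \ref{the:rank}.
Finally, let $a\prec0$ with $D_0(a)=D_0(0)$.
Then $4\mid m$ and $(m/2)\nmid a$, so $c_{m/2}(a)<c_{m/2}(0)$, and \eqref{eq:D2} gives $D_2(a)<D_2(0)$.
\end{IEEEproof}

\subsection{Error Detection}
The undetected error probability involves every coefficient of the enumerator.
Equation \eqref{eq:F} and Lemma \ref{lem:F} give $\D_a(z)\le\D_0(z)$ on $[0,1]$.
The difficulty is that $\D_0$ is then divided by the largest cardinality.

\begin{theorem}\label{the:ue}
Suppose that $n\ge127$ or that $n+1$ is a power of two.
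Then $P_{\mathrm{ue}}(a,p)\le P_{\mathrm{ue}}(0,p)$ for all $a\in\Z_m$ and $0<p\le1/2$.
The inequality is strict if $D_0(a)<D_0(0)$.
\end{theorem}

The proof rests on two estimates, proved in the Appendix.
Put $W:=(1+z)^m-1-mz$.

\begin{lemma}\label{lem:up}
If $m\ge128$ and $0<z\le1$, then
\[
m(1+z)\Db_0(z)<m(1+z)+\Bigl(1+\frac1{20m^2}\Bigr)W.
\]
\end{lemma}

\begin{lemma}\label{lem:low}
If $m\ge128$, $0<z\le1$, and $q\ge3$ is an odd divisor of $m$, then
\[
2^{-m/q}F_q(z)\ge m(1+z)+\Bigl(1+\frac1{20m^2}\Bigr)W.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{the:ue}]
Put $E_q:=F_q(z)-(1+z)\Db_0(z)F_q(0)$. By \eqref{eq:F},
\[
2m^2(1+z)D_0(a)\bigl(\Db_a(z)-\Db_0(z)\bigr)=\sum_{q\mid m}c_q(a)E_q .
\]
The sum vanishes for $a=0$.
Hence, for every $a$, it equals $-\sum_{q\mid m,\,q>1}(\varphi(q)-c_q(a))E_q$.
For even $q$, Lemma \ref{lem:F} gives $E_q=F_q(z)\ge0$.
If there is an odd divisor $q>1$, then $m\ge128$, and Lemmas \ref{lem:up} and \ref{lem:low} give $E_q>0$.
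Thus $\Db_a(z)\le\Db_0(z)$.
If $D_0(a)<D_0(0)$, then $c_q(a)<\varphi(q)$ for some odd $q>1$, and the inequality is strict.
Now apply \eqref{eq:pue}.
\end{IEEEproof}

\subsection{Numerical Examples}
Table \ref{tab} evaluates \eqref{eq:D0} and \eqref{eq:D2} for $n=11$.
Here $r=2$ and $\nu(u)=1$, so $a^*=2$.

\begin{table}[ht]
\centering
\caption{The equivalence classes of VT codes of length $11$, from best to worst}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$a$ & $2,4,8,10$ & $1,5,7,11$ & $3,9$ & $0,6$\\ \hline
$D_0$ & 170 & 170 & 172 & 172\\ \hline
$D_2$ & 418 & 424 & 432 & 444\\ \hline
\end{tabular}
\end{table}

For $n=15$, we get $D_2(a)=7168+4c_8(a)$ and $4\prec2\prec1\prec0$, in agreement with \cite[Table~I]{Noz}.
The two identical columns of that table belong to the equivalent codes $\VT_0(15)$ and $\VT_8(15)$.
The table also gives
\[
\D_1(z)-\D_4(z)=16z^2(1-z)\bigl(1-16z^2+76z^4-248z^6+444z^8-385z^{10}+128z^{12}\bigr),
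\]
which is negative at $z=1/2$.
So $a^*=4$ is not optimal for error detection at $p=1/3$.
In contrast to ML decoding, error detection need not have a code that is best for all $p$.

\section{Conclusion and Future Works}\label{sec:conc}
We have ranked the VT codes of every length, classified them up to equivalence, and found their exact ML decoding error probability on the BSC.

Theorem \ref{the:ue} leaves out the lengths $n<127$ for which $n+1$ is not a power of two.
The threshold comes from our estimates, and we have not checked those lengths.
We also do not know whether $\VT_1(n)$ minimizes $P_{\mathrm{ue}}$ for all $p\le1/2$ when $4\nmid n+1$.

\appendix

We use the standard identity $\prod_{\xi^q=1}(1+\xi)=2\cdot\1\{q\text{ odd}\}$.
For even $q$, the product with $\xi=-1$ omitted equals $q$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:F}]
Put $h=m/q$, so that $F_q=\sum_jB_{j,h-j}$.
The identity above gives $F_q(0)$. Also
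\[
B_{j,h-j}'(0)=\sum_g\bigl(\zeta^{gj}+\zeta^{g(h-j)}\bigr)\prod_{g'\ne g}\bigl(1+\zeta^{g'h}\bigr).
\]
Summing over $j$ leaves only $g=0$, which gives $F_q'(0)=F_q(0)$.

Part 2 is visible in the factorizations of \cite[Sec.~IV-A]{Noz}.
Directly, the factors of $B_{j,k}$ at $g$ and $-g$ are complex conjugates, and a factor with $2g=0$ is $0$ or $2\pm2z$.

Let $q$ be even.
If $h$ is odd, the factor of $B_{j,h-j}$ at $g=m/2$ is zero for every $j$.
Let $h$ be even.
Exactly $h$ elements $g$ satisfy $\zeta^{gh}=-1$, so $z^h$ divides each $B_{j,h-j}$.
By Part 2, the coefficient of $z^h$ is nonnegative.
For $j=h/2$ it is nonzero, since those $h$ factors equal $2z\zeta^{gh/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:D2}]
One flip always changes the checksum, so $D_1=0$.
Two flips preserve it exactly when they occur at distinct coordinates $g,-g$ holding equal bits (cf.\ \cite[Sec.~IV]{BCK}).
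There are $(m-\iota)/2$ such pairs of coordinates, which gives the inequality.

It follows that $D_2(a)$ is the sum, over all $g$ with $2g\ne0$, of the number of subsets of $\Z_m\setminus\{0,\pm g\}$ with sum $a$.
By orthogonality of characters,
\[
D_2(a)=\frac1m\sum_{q\mid m}c_q(a)Y_q,\qquad
Y_q:=\sum_{2g\ne0}\ \prod_{i\ne0,\pm g}\bigl(1+\zeta^{im/q}\bigr).
\]
For odd $q$, the classical sum $\sum_{g\in\Z_q}\sec^2(\pi g/q)=q^2$ gives
\[
Y_q=2^{m/q-1}\sum_{2g\ne0}\frac1{4\cos^2(\pi g/q)}=2^{m/q-3}(mq-\iota).
\]
For even $q$, exactly $m/q$ of the numbers $1+\zeta^{im/q}$ vanish, and a nonzero product must omit all of them.
This is impossible if $m/q\ge3$.
It is also impossible if $q=m$, where the vanishing factor has $i=m/2$.
If $q=m/2$ is even, it forces $g=\pm m/4$, and each of the two products equals $q^2/2$.
Then $Y_q=m^2/4$.
Combining these values with \eqref{eq:D0} gives \eqref{eq:D2}.
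\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:KL}]
The proper divisors of $k$ are odd and at most $k/3$.
Summed over odd $l\le k/3$, we have $\sum X^l\le\frac43X^{k/3}$ and $\sum X^l/l\le X^{k/3}$.
The latter follows by induction from $X^{l-2}+X^l/l\le X^l$ for $l\ge3$. Hence
\begin{equation}\label{eq:KLlow}
kL(k)\ge X^k\bigl(1-\tfrac43X^{-2k/3}\bigr)>0,\qquad k^2K(k)\ge X^k\bigl(1-kX^{-2k/3}\bigr)>0.
\end{equation}
M\"obius inversion gives $X^k=\sum_{l\mid k}lL(l)$ and $X^k/k=\sum_{l\mid k}lK(l)$.
Thus $L(k)\le X^k/k$ and $K(k)\le X^k/k^2$. It follows that
\[
\frac{L(k+2)}{L(k)}\ge\frac{12}5\Bigl(1-\frac43\,2^{-10/3}\Bigr)>2,\qquad
\frac{K(k+2)}{K(k)}\ge\frac{X^2k^2}{(k+2)^2}\Bigl(1-(k+2)X^{-2(k+2)/3}\Bigr).
\]
The last bound increases with $X$ and $k$, and exceeds $5/2$ at $(X,k)=(4,3)$ and $(2,11)$.
The remaining ratios are checked from the values for $X=2$:
\[
K(3),K(5),K(7),K(9),K(11)=\tfrac29,\ \tfrac{22}{25},\ \tfrac{114}{49},\ \tfrac{488}{81},\ \tfrac{2026}{121}.
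\]
The final claim follows from \eqref{eq:KLlow} if $X\ge4$ or $k\ge7$, and holds with equality at $(X,k)=(2,5)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:up}]
Put $G_q:=F_q(z)-(1+z)F_q(0)$. By \eqref{eq:F},
\[
m(1+z)\bigl(\Db_0(z)-1\bigr)=\frac{1}{2mD_0(0)}\sum_{q\mid m}\varphi(q)G_q,
\]
and $2mD_0(0)\ge2^m$ by \eqref{eq:D0}.
We have $F_1(z)=2^m\sum_{l\in\Z_m}\prod_g(1+z\cos(2\pi lg/m))$.
For $l\ne0$ the product is at most $1$ by the AM-GM inequality.
Hence $G_1\le2^mW$.

Let $q>1$.
By Lemma \ref{lem:F}, $G_q$ consists of the terms of $F_q$ of degree at least $2$.
The mean of $|\cos(\pi g/q)|$ over $g$ is $1/(q\sin\frac{\pi}{2q})$ for odd $q$ and $\frac1q\cot\frac{\pi}{2q}$ for even $q$.
Both are at most $2/3$.
If $j+k=m/q$, the coefficients of $B_{j,k}$ are bounded in modulus by those of $2^m\prod_g(|\cos(\pi g/q)|+z)$.
Maclaurin's inequality therefore gives
\[
|G_q|\le m2^m\sum_{i\ge2}\binom mi z^i(2/3)^{m-i}
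\le m2^m\,\frac{(5/3)^m}{2^m-1-m}\,W\le2^m\cdot2m(5/6)^mW .
\]
The middle step is Chebyshev's sum inequality with weights $\binom mi$, since $z^i$ is nonincreasing and $(2/3)^{m-i}$ is increasing in $i$.
Thus $m(1+z)(\Db_0(z)-1)\le(1+2m^2(5/6)^m)W$.
Finally, $40m^4(5/6)^m$ is below $0.8$ at $m=128$ and decreases from there on.
\end{IEEEproof}

Lemma \ref{lem:low} needs two lower bounds on products.

\begin{lemma}\label{lem:prod}
Let $x:\Z_M\to\mathbb{R}$ satisfy $x(-g)=x(g)$, and $|x(g)|\le1/4$ whenever $2g=0$. Then
\[
\prod_g\bigl(1+x(g)\bigr)\ge\exp\Bigl(\sum_gx(g)\Bigr)\Bigl(1-\frac23\sum_gx(g)^2\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $\psi(x)=(1+x)e^{-x}$.
Since $\psi'(x)=-xe^{-x}$ and $e^{1/4}<4/3$, we have $\psi(x)\ge1-\frac23x^2$ for $x\ge-1/4$.

We claim that $\psi(x)^2\ge1-\frac43x^2$ for all real $x$.
For $x\ge0$, this follows from $\psi^2\ge2\psi-1$.
For $x=-y<0$,
\begin{align*}
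\psi(x)^2&\ge(1-y)^2\bigl(1+2y+2y^2+\tfrac43y^3+\tfrac23y^4\bigr)\\
&=1-\tfrac43y^2+\tfrac23y^2\bigl[(y-\tfrac12)^2+(y^2-\tfrac12)^2\bigr].
\end{align*}
Now pair $g$ with $-g$ in $\prod_g\psi(x(g))$.
The lemma follows because $\prod t_i\ge1-\sum\epsilon_i$ whenever $\epsilon_i\ge0$ and $t_i\ge\max\{0,1-\epsilon_i\}$.
\end{IEEEproof}

\begin{lemma}\label{lem:dir}
Let $q\ge3$ and $k=2J+1$ be odd, with $1\le k\le q$. Put
\[
d_k(g):=\frac{\cos(2\pi kg/q)}{\cos(2\pi g/q)},\qquad R_k:=\prod_{g\in\Z_q}\bigl(1+zd_k(g)\bigr),
\]
and let $\langle\cdot\rangle$ denote the mean over $\Z_q$.
Then $\langle d_k\rangle=(-1)^J$ and $\langle d_k^2\rangle=k$.
If $k\equiv1\pmod4$ and $0\le kz\le8/7$, then $R_k\ge\exp\bigl(qz(1-kz/2)\bigr)$.
\end{lemma}

\begin{IEEEproof}
The function $d_k$ is a Dirichlet kernel up to sign:
\[
d_k(g)=(-1)^J\sum_{|j|\le J}(-1)^j\exp(4\pi\mathrm{i}jg/q).
\]
Since $2J<q$, this gives the first two moments.

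Let $J$ be even.
Among the triples of integers in $[-J,J]$, exactly $3J^2+3J+1$ have sum $0$.
At most $J(J+1)/2$ have sum $q$, because $3J-q\le J-1$, and the same holds for $-q$.
No other multiple of $q$ occurs. Hence $\langle d_k^3\rangle\ge2J^2+2J+1>k^2/2$.

Next we show $-k/4\le d_k\le k$.
Only the lower bound for $k\ge5$ needs proof.
Each value of $d_k$ has the form $\sin y/\sin(y/k)$ with $0<y\le k\pi/2$.
If $y>5\pi/2$, then $k\sin(y/k)\ge2y/\pi>5$.
Otherwise $k\sin(y/k)\ge5c$ with $c=\sin(y/5)>0$, and $\sin y/c=16c^4-20c^2+5\ge-5/4$.
The bound follows in both cases.

Let $d_+$ and $d_-$ be the positive and negative parts of $d_k$.
Then $\langle d_-^3\rangle\le\frac k4\langle d_k^2\rangle=k^2/4$, so
$\langle d_+^3\rangle=\langle d_k^3\rangle+\langle d_-^3\rangle\ge3\langle d_-^3\rangle$.
For $x=zd_k(g)\in[-2/7,8/7]$,
\[
\log(1+x)-x+\frac{x^2}2=\int_0^x\frac{y^2\,dy}{1+y}\ge\frac{x^3}{3(1+x)}\ge\frac{7z^3}{45}\bigl(d_+(g)^3-3d_-(g)^3\bigr).
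\]
The right side has nonnegative mean. Summing over $g$ gives $\log R_k\ge qz-qkz^2/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:low}]
Put $N=m/q$, $h=(q-1)/2$, and $s=qz$.
The element $2N$ has order $q$, and the pairs with $j+k=2N$ are $(N+l,N-l)$ for $l\in\Z_m$.
Extracting $1+\zeta^{2Ng}$ from each factor gives $B_{N+l,N-l}=2^N\Pi_l$, where
\[
\Pi_l:=\prod_{g\in\Z_m}\bigl(1+zf_l(g)\bigr),\qquad f_l(g):=\frac{\cos(2\pi lg/m)}{\cos(2\pi g/q)}.
\]
We have $\Pi_l\ge0$ by Lemma \ref{lem:F}, and $\Pi_{N}=\Pi_{-N}=(1+z)^m$.
The claim is therefore equivalent to
\[
S:=\sum_{l\ne N}(\Pi_l-1)\ge\frac{W}{20m^2}.
\]

If $(1+z)^m\ge2m$, then $S\ge\Pi_{-N}-m\ge W/2$.
From now on, assume $(1+z)^m<2m$. Since $m\ge128$, this gives
\[
z<2^{1/16}-1<0.045,\qquad W<2m,\qquad W\le\tbinom m2z^2(1+z)^{m-2}\le m^3z^2 .
\]
So it suffices to prove either $S\ge1/2$ or $S\ge mz^2/20$.

The multiples of $N$ in $\Z_m$ are $\pm N,\pm3N,\dots,\pm(q-2)N,qN$, and $\Pi_{\pm kN}=R_k^N$.
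Here $R_k\ge0$, since $d_k$ is even and $d_k(0)=1$.
After $l=N$ is removed, the values of $k$, with multiplicity, are the first $h$ terms of each of the sequences
\[
\mathcal{P}=(1,5,5,9,9,\dots),\qquad \mathcal{M}=(3,3,7,7,\dots).
\]
The first $H$ terms sum to $H(H+1)-\1\{H\text{ odd}\}$ in $\mathcal{P}$, and to $H(H+1)+\1\{H\text{ odd}\}$ in $\mathcal{M}$.

\emph{Case $s>1$.}
Let $2H+1$ be the least odd integer that is at least $1/z$, and put $\sigma=(2H+1)z$.
Then $H\le h$ and $1\le\sigma<1.09$.
The first $H$ terms of $\mathcal{P}$ are at most $2H+1$, so Lemma \ref{lem:dir} applies to them.
Their mean is at most $H+1$. Put
\[
y:=mz\bigl(1-(H+1)z/2\bigr)=mz(4-\sigma-z)/4.
\]
Keeping only these $H$ terms and using Jensen's inequality, we get
\[
S+m-1\ge He^y=\frac{e^y}{y}\cdot\frac m8(\sigma-z)(4-\sigma-z)\ge\frac{e^y}{y}\cdot\frac{m(3-4z)}8 .
\]
If $mz\le2$, then $e^y/y\ge e$ gives $S\ge e(3m-8)/8-m+1>1/2$, as $m\ge128$.
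If $mz>2$, then $y>1.4$ and $e^y/y>2.89$.
The right side then exceeds $2.89\cdot2.82\,m/8>m$, so $S>1$.

\emph{Case $s\le1$.}
First consider the $l$ that are not multiples of $N$.
For these $\sum_gf_l(g)=0$, because the denominator of $f_l$ has period $q$.
Since $\sum_l\cos^2(2\pi lg/m)=\frac m2(1+\1\{2g=0\})$ and $\langle d_q^2\rangle=q$, we have
$\sum_{l\in\Z_m}\sum_gf_l(g)^2=\frac m2(mq+\iota)$.
By Lemma \ref{lem:dir}, the multiples of $N$ contribute $\frac m2(q^2+1)$ to this sum.
Lemma \ref{lem:prod} now gives
\begin{equation}\label{eq:neutral}
\sum_{N\nmid l}(\Pi_l-1)\ge-\frac{mz^2}3\bigl(mq-q^2+\iota-1\bigr)=-\frac q3N(N-1)s^2-\frac{\iota-1}3mz^2 .
\end{equation}

Let $\alpha$ and $\beta$ be the means of $R_k$ over the first $h$ terms of $\mathcal{P}$ and of $\mathcal{M}$, respectively.
If $q=3$, then
\[
\alpha=(1+z)^3\ge1+s+3z^2,\qquad \beta=(1+z)(1-2z)^2\ge1-s.
\]
If $q\ge5$, the means of $k$ over these terms are at most $h+1\le3q/5$ and $h+4/3\le3q/4$, respectively.
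Lemma \ref{lem:dir} with Jensen's inequality, and Lemma \ref{lem:prod} on $\Z_q$, give
\[
\alpha\ge e^{s-0.3s^2}\ge1+s+0.006s^2,\qquad \beta\ge e^{-s}(1-s^2/2)\ge1-s .
\]
For $\alpha$ we used $\log(1+s)\le s-(1-\log2)s^2$ on $[0,1]$, and $1-\log2>0.306$.

For every $q$, convexity of $x^N$ on $[0,\infty)$ gives
\begin{align*}
\sum_{N\mid l,\ l\ne N}(\Pi_l-1)&\ge h\bigl(\alpha^N+\beta^N-2\bigr)\\
&\ge h\bigl[N(\alpha-1-s)+(1+s)^N+(1-s)^N-2\bigr]\\
&\ge hN(\alpha-1-s)+hN(N-1)s^2 .
\end{align*}
Adding \eqref{eq:neutral}, we obtain
\[
S\ge hN(\alpha-1-s)+\frac{q-3}6N(N-1)s^2-\frac{\iota-1}3mz^2 .
\]
If $q=3$, the first term is at least $mz^2$, so $S\ge\frac23mz^2$.
Let $q\ge5$.
The last two terms have a nonnegative sum, because $\iota=2$ forces $N\ge2$, and $Ns^2=qmz^2$.
Hence $S\ge0.006\,hq\,mz^2\ge0.06\,mz^2$.
In both cases $S\ge mz^2/20$.
\end{IEEEproof}

\end{document}
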